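# Absolute minimizer in Hilbert space: where exponential penalty stops

Claude

*Autonomous unpublished manuscript*

**Abstract**

In finite dimension, the exponential penalty path of a convex program with quasi-analytic data and a nonempty compact optimal set converges to the absolute minimizer. We determine how much of this survives in an infinite-dimensional separable Hilbert space, for convex quadratic programs with $m$ constraints, a Slater point and a coercive sum of Hessians. The path converges strongly if $m=1$ and weakly if $m=2$, and both statements are sharp. For $m=3$ we compute the weak cluster set of a family of ill-posed least squares problems over a ball and two half-spaces; generically in this family it is a whole segment. No method that depends continuously on the data does better. The number of successive limits of continuous maps needed to obtain the absolute minimizer is exactly $\lceil m/2\rceil$ for its coordinates, and exactly $\lfloor m/2\rfloor+1$ in norm.

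**Keywords.** Convexity, minimax problems, penalty methods, optimal trajectory, ill-posed problems, Baire classes.

**AMS subject classifications.** 90C25, 90C31, 90C48, 26A21.

## 1 Introduction

Let $H$ be a real Hilbert space. To the convex program

$$(P)\qquad \alpha:=\min_{x\in H}\{f_0(x)\mid f_i(x)\le 0,\ i=1,\dots,m\}$$

we associate, for $r>0$, the penalized problem

$$(P_r)\qquad \min_{x\in H}\Big\{f_0(x)+r\sum_{i=1}^m\exp[f_i(x)/r]\Big\},$$

whose solution is denoted by $x(r)$. Alvarez [2, Theorem 3.1] proved the following for $H=\mathbb R^n$: if the optimal set $S(P)$ is nonempty and compact and all the $f_i$ are quasi-analytic (quadratic, for instance), then $x(r)$ converges as $r\to0^+$ to the *absolute minimizer* $x^*$. This point is defined by a hierarchy of minimax problems with up to $m$ levels, and the theorem says that a single limit solves all the levels at once.

The linear case is due to Cominetti and San Martín [7], and quasi-analyticity was introduced in [3]. Later work allows other penalty functions [6], weakens quasi-analyticity to tubularity [5], and treats lexicographically stable subsets of $\mathbb R^n$ [1]. Divergent barrier paths with smooth convex data are constructed in [9]. The penalty results just mentioned are all finite-dimensional. The dimension does not enter the definition of $x^*$, but it does enter the proof in [2], which evaluates the $f_i$ along a translate of a strongly convergent subsequence of the path.

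We show that the dimension hypothesis cannot be removed even for quadratic data, and we measure exactly what is lost. For quadratic programs satisfying (H1) and (H2) below, the path converges strongly when $m=1$ and weakly when $m=2$. With two constraints it may fail to converge strongly. With three it may converge weakly to a wrong point, or have no weak limit, although $S(P)$ is a compact segment. The mechanism is the familiar instability of Tikhonov regularization with too small a parameter (see [8]), except that here the penalty itself produces both the perturbation and the parameter.

One might hope to repair this with another penalty or an additional regularization. Our main result, Theorem 4.1, excludes every repair in which the approximate solutions depend continuously on the data. In infinite dimension, the coordinates of $x^*$ require exactly $\lceil m/2\rceil$ successive limits, and $x^*$ itself requires exactly $\lfloor m/2\rfloor+1$ limits in norm. Thus exponential penalty converges for precisely those $m$ for which some such method does. The idea of counting limits comes from the theory of the solvability complexity index [4], where infinite linear systems are shown to need two. We use the classical Baire classes for this purpose. To our knowledge, neither the examples nor the count has appeared before.

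## 2 Absolute minimizer for quadratic programs.

In what follows $H$ is separable, $m\ge1$, $I=\{1,\dots,m\}$, and

$$f_i(x)=\tfrac12\langle Q_ix,x\rangle+\langle a_i,x\rangle+c_i,\qquad i=0,\dots,m,$$

where each $Q_i$ is bounded, self-adjoint and positive semidefinite.

**Definition 2.1** *We denote by $\mathcal Q_m$ the set of programs $p=(f_0,\dots,f_m)$ such that*

(H1) *some point satisfies $f_i<0$ for all $i\in I$;*

(H2) *$Q_0+\dots+Q_m\ge\gamma\,\mathrm{Id}$ for some $\gamma>0$.*

*The distance on $\mathcal Q_m$ is $\sum_{i=0}^m(\|Q_i-Q_i'\|+\|a_i-a_i'\|+|c_i-c_i'|)$.*

By (H2), $F:=f_0+\dots+f_m$ is strongly convex. Since $F\le f_0$ on the feasible set, $S(P)$ is nonempty, closed, convex and bounded.

Let $\sigma_1(x)\ge\dots\ge\sigma_m(x)$ be the numbers $f_i(x)$, $i\in I$, in decreasing order. Put $S_0:=S(P)$ and

$$\nu_j:=\min_{S_{j-1}}\sigma_j,\qquad S_j:=\{x\in S_{j-1}\mid\sigma_j(x)=\nu_j\},\qquad j=1,\dots,m.$$

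On $S_{j-1}$, the function $\sigma_j$ differs by a constant from the continuous convex function $\sigma_1+\dots+\sigma_j$. Hence each $S_j$ is nonempty, closed and convex. As $F$ is constant on $S_m$, this set consists of one point $x^*=x^*(p)$, the *absolute minimizer*. It minimizes $(\sigma_1,\dots,\sigma_m)$ over $S(P)$ in the lexicographic order. Note that the lexicographic comparison of two ordered lists is unaffected by deleting entries common to both.

This is the point defined in [2]. Indeed, on each set of the hierarchy in [2], the constraints already fixed are constant and carry the largest values. The next minimax problem therefore minimizes the next $\sigma_j$, and $x^*$ survives every stage.

For $J\subset I$ set

$$L_J:=\{h\in H\mid Q_ih=0,\ \langle a_i,h\rangle=0\ \text{ for all } i\in J\cup\{0\}\},$$

and let $\pi_J$ be the orthogonal projection onto $L_J$. The functions $f_i$, $i\in J\cup\{0\}$, are invariant under translations by $L_J$. Conversely, if they are all constant on a segment $[x,x']$, then $x'-x\in L_J$. By (H2), $L_I=\{0\}$.

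**Lemma 2.2** *Let $1\le j\le m$.*

(i) *If $f_0(x)\le\alpha$ and $\sigma_l(x)\le\nu_l$ for $l=1,\dots,j$, then $x\in S_j$.*

(ii) *If $x\in S_j$, then $x-x^*\in L_T$, where $T:=\{i\in I\mid f_i(x^*)\ge\nu_j\}$.*

**Proof.** In (i), $x$ is feasible because $\nu_1\le0$. It then belongs successively to $S_0,\dots,S_j$.

For (ii), the segment $[x^*,x]$ lies in $S_j$, so $f_0$ and $\sigma_1,\dots,\sigma_j$ are constant on it. We go down through the values $\nu\in\{\nu_1,\dots,\nu_j\}$. Let $J=\{i\in I\mid f_i(x^*)>\nu\}$, and assume that $f_i$ is constant on the segment for $i\in J$. At each point of the segment exactly $|J|$ constraints exceed $\nu$, so $f_i\le\nu$ there for $i\notin J$.

Suppose that some $f_i$ with $f_i(x^*)=\nu$ is not constant on the segment. By convexity, $f_i<\nu$ at the points of the segment that are close to $x^*$ and different from it. At such points the values above $\nu$ are the same as at $x^*$, and fewer constraints take the value $\nu$. This contradicts the lexicographic minimality of $x^*$. □

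We shall often let the program vary. When $p_n\to p$ in $\mathcal Q_m$, a superscript $n$ refers to $p_n$, and symbols without it refer to $p$. Then $f_i^n\to f_i$ uniformly on bounded sets. If $x_n\rightharpoonup\widehat x$, weak lower semicontinuity and the monotonicity of order statistics give

$$f_i(\widehat x)\le\liminf f_i^n(x_n),\qquad \sigma_l(\widehat x)\le\liminf\sigma_l^n(x_n).\qquad(1)$$

We say that $p_n\to p$ *regularly* if, in addition, $\pi_J^nh\to\pi_Jh$ for all $J\subset I$ and $h\in H$. In that case, still with $x_n\rightharpoonup\widehat x$,

$$x_n\text{ minimizes }f_i^n\text{ on }x_n+L_J^n\text{ for all }n\ \Longrightarrow\ \widehat x\text{ minimizes }f_i\text{ on }\widehat x+L_J.\qquad(2)$$

To see this, pass to the limit in $\langle Q_i^nx_n+a_i^n,\pi_J^nh\rangle=0$. The first factor converges weakly and the second strongly. It matters here that the gradients are affine.

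**Lemma 2.3** *Let $p_n\to p$ and $1\le j\le m$. Let $(x_n)$ be bounded, with $f_0^n(x_n)\to\alpha$ and $\sigma_l^n(x_n)\to\nu_l$ for $l\le j$. Then every weak cluster point of $(x_n)$ belongs to $S_j$. Furthermore:*

(i) *If $j=m$, then $x_n\to x^*$ strongly.*

(ii) *If $j=m-1$, the convergence $p_n\to p$ is regular, and $x_n$ minimizes $f_i^n$ on $x_n+L^n_{I\setminus\{i\}}$ for all $n$ and $i\in I$, then $x_n\rightharpoonup x^*$.*

**Proof.** The first assertion follows from (1) and Lemma 2.2(i). If $j=m$, we obtain $x_n\rightharpoonup x^*$ and $F(x_n)\to F(x^*)$. Then (i) follows from

$$\tfrac\gamma2\|x_n-x^*\|^2\le F(x_n)-F(x^*)-\langle\nabla F(x^*),x_n-x^*\rangle .$$

For (ii), let $\widehat x$ be a weak cluster point. By Lemma 2.2(ii), $\widehat x-x^*\in L_{I\setminus\{i\}}$ for some $i\in I$. By (2), $f_i(\widehat x)\le f_i(x^*)$. All the other functions agree at the two points, so $\widehat x\in S_m$. □

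## 3 Convergence and divergence of the optimal path.

**Theorem 3.1** *For $p\in\mathcal Q_m$ and $r>0$, problem $(P_r)$ has a unique solution $x(r)$, which is continuous in $(r,p)$. As $r\to0^+$, the path stays bounded and*

$$f_0(x(r))\to\alpha,\qquad\sigma_1(x(r))\to\nu_1.\qquad(3)$$

*Moreover, $x(r)\to x^*$ strongly if $m=1$, and weakly if $m=2$.*

**Proof.** Since $re^{t/r}\ge t$, the objective of $(P_r)$ is at least $F$. Its Hessian is at least $Q_0+\sum_{i\in I}e^{f_i/r}Q_i$. Hence it is coercive and strongly convex on bounded sets, locally uniformly in $(r,p)$. It also depends continuously on $(r,p)$, uniformly on bounded sets. Existence, uniqueness and continuity follow.

Comparison with $x^*$ gives

$$f_0(x(r))+r\sum_{i\in I}\exp[f_i(x(r))/r]\le\alpha+rm\,e^{\nu_1/r}\le\alpha+rm.\qquad(4)$$

Thus $F(x(r))\le\alpha+rm$, and the path is bounded for $r\le1$. Then $f_0(x(r))$ is bounded below, and (4) yields $\limsup\sigma_1(x(r))\le0$ and $\limsup f_0(x(r))\le\alpha$. So all weak cluster points lie in $S(P)$. By (1), $f_0(x(r))\to\alpha$ and $\liminf\sigma_1(x(r))\ge\nu_1$. This proves (3) if $\nu_1=0$.

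If $\nu_1<0$, then $x^*$ is interior to the feasible set and minimizes $f_0$ on $H$. The first inequality in (4) then gives $\sigma_1(x(r))\le\nu_1+r\ln m$, and (3) holds again.

Finally, $x(r)$ minimizes $f_i$ on $x(r)+L_{I\setminus\{i\}}$, because the other terms of $(P_r)$ are constant there. It remains to apply Lemma 2.3 with $p_n=p$ and $j=1$. □

We now show that these bounds on $m$ are sharp. Let $A$ be a bounded, self-adjoint, positive semidefinite operator on a separable Hilbert space $E$, and let $b\in E\setminus\{0\}$. For $x=(y,w)\in H=\mathbb R\times E$, put

$$f_0=\tfrac12\langle Aw,w\rangle,\quad f_1=-\langle b,w\rangle-1,\quad f_2=\tfrac12(y^2+\|w\|^2)-6,\quad f_3=-y-2.\qquad(5)$$

This program belongs to $\mathcal Q_3$. If $A$ is injective, then $S(P)=[-2,\sqrt{12}]\times\{0\}$. On this segment $f_1=-1$, and $\max\{f_2,f_3\}$ attains its minimum $-4$ at $y=2$. Hence $x^*=(2,0)$ and $\nu_1=-1$.

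Define, for $0<s<1$,

$$\beta(s):=\frac{\ln\|(A+s)^{-1}b\|}{\ln(1/s)},\qquad\beta_-:=\liminf_{s\to0^+}\beta(s),\qquad\beta_+:=\limsup_{s\to0^+}\beta(s).$$

Since $\|b\|/(\|A\|+1)\le\|(A+s)^{-1}b\|\le\|b\|/s$, we have $0\le\beta_-\le\beta_+\le1$.

**Theorem 3.2** *If $A$ is injective, the set of weak cluster points of the optimal path of (5) is $\{(Y(\beta),0)\mid\beta_-\le\beta\le\beta_+\}$, where*

$$Y(\beta)=\begin{cases}2,&\beta\le1/4,\\ 1/\beta-2,&1/4\le\beta\le1/2,\\ 0,&\beta\ge1/2.\end{cases}$$

**Proof.** With $\lambda_i(r):=\exp[f_i(x(r))/r]$, the optimality conditions are

$$w(r)=\lambda_1(A+\lambda_2)^{-1}b,\qquad y(r)=\lambda_3/\lambda_2 .$$

By Theorem 3.1, $w(r)\rightharpoonup0$, so $f_1(x(r))\to-1$. By the same theorem, $\lambda_2(r)$ is continuous and tends to $0$. Taking logarithms, for small $r$,

$$r\ln y(r)=f_3(x(r))-f_2(x(r)),\qquad r\ln\|w(r)\|=f_1(x(r))-\beta(\lambda_2(r))f_2(x(r)).\qquad(6)$$

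Take $r_k\to0^+$ such that $y(r_k)\to y$, $\frac12\|w(r_k)\|^2\to d$ and $\beta(\lambda_2(r_k))\to\beta$. Then $f_2(x(r_k))\to-\ell$, where $\ell:=6-y^2/2-d$.

The first identity in (6) gives $\ell-2-y\le0$, with equality if $y>0$. Hence $y=\max\{0,\ell-2\}$, and so

$$d=6-\ell-\tfrac12\max\{0,\ell-2\}^2.$$

The right-hand side is strictly decreasing in $\ell$ and vanishes at $4$. Thus $\ell\le4$, and $d>0$ if $\ell<4$. The second identity in (6) gives $\beta\ell\le1$, with equality if $d>0$. Therefore $\ell=\min\{4,1/\beta\}$ and $y=Y(\beta)$.

Every sequence tending to $0^+$ has a subsequence of this kind, which proves one inclusion. Conversely, by continuity of $\beta(\cdot)$, each $\beta\in[\beta_-,\beta_+]$ is the limit of $\beta(s_k)$ for some $s_k\to0^+$. By continuity of $\lambda_2(\cdot)$, for large $k$ we can write $s_k=\lambda_2(r_k)$ with $r_k\to0^+$. Passing to a subsequence gives the other inclusion. □

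EXAMPLE. Take $E=L^2(0,1)$, $(Aw)(\tau)=\tau w(\tau)$ and $b\equiv1$. Then $\|(A+s)^{-1}b\|^2=1/(s+s^2)$, so $\beta_-=\beta_+=1/2$. The path converges weakly to $(0,0)$, which is not $x^*$.

Now delete the variable $y$ and the constraint $f_3$. This gives a program in $\mathcal Q_2$ whose only solution is $w=0$. The second identity in (6) still holds. It gives $\ell\le2$, hence $d=6-\ell>0$, hence $\ell=2$. So $\|w(r)\|^2\to8$, and strong convergence fails for $m=2$.

**Corollary 3.3** *Let $A$ be injective and not boundedly invertible. For all $b$ in a dense $G_\delta$ subset of $E$, the weak cluster set of the optimal path of (5) is $[0,2]\times\{0\}$.*

**Proof.** For $0<\delta<1$ and $n\ge1$, consider the open sets

$$U=\{b\mid\exists s\in\,]0,1/n[:\ \|(A+s)^{-1}b\|<s^{-\delta}\},\qquad V=\{b\mid\exists s\in\,]0,1/n[:\ \|(A+s)^{-1}b\|>s^{-\delta}\}.$$

The set $U$ contains the range of $A$, which is dense. If $V$ missed a ball, we would have $\|(A+s)^{-1}\|=O(s^{-\delta})$. This is impossible, since $0$ is in the spectrum of $A$ and so $\|(A+s)^{-1}\|=1/s$. Thus both sets are dense. On the intersection of all these sets, with $\delta$ rational, we have $\beta_-=0$ and $\beta_+=1$. Apply Baire's theorem and Theorem 3.2. □

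The same family shows that the exponential function is not to blame.

**Proposition 3.4** *In (5), take $E=\ell^2$ and fix $b$ with $\|b\|\le1/4$ and no zero coordinate. Let $A=\operatorname{diag}(d_l)$, where $(d_l)$ ranges over the compact metric space $D=\prod_{l\ge1}[0,2^{-l}]$. No sequence of continuous maps $D\to H$ converges weakly to $x^*$ at every point of $D$.*

**Proof.** Write $x^*=(y^*,w^*)$. If all the $d_l$ are positive, then $y^*=2$. Otherwise, the projection $b'$ of $b$ onto $\ker A$ is nonzero, and we claim that $y^*=0$.

Indeed, $\|w^*\|\le\sqrt{12}$ gives $f_1(x^*)>-2$. Suppose $y^*\ne0$. For small $\varepsilon>0$, the point $(0,w^*+\varepsilon b')$ has $f_0=0$, smaller values of $f_1$ and $f_2$ than $x^*$, and $f_3=-2$. It therefore has a smaller $\sigma_1$, which is impossible.

Both cases are dense in $D$, so $y^*$ is nowhere continuous. By Baire's theorem, a pointwise limit of continuous real functions on $D$ has a point of continuity. □

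## 4 The number of successive limits.

Let $X$ be a metric space and $W$ a separable Banach space. A map $X\to W$ is *of class* $0$ if it is continuous. It is *of class* $k$ if it is a pointwise norm limit of a sequence of maps of class $k-1$. Thus the maps of class $k$ are those obtained from continuous maps by $k$ successive limits. By [2] and the continuity of $x(r)$ in $p$, the map $x^*$ is of class $1$ on $\mathcal Q_m$ for every $m$ when $\dim H<\infty$.

**Theorem 4.1** *Let $H$ be separable and infinite-dimensional, and let $m\ge1$.*

(i) *The least $k$ such that $p\mapsto\langle v,x^*(p)\rangle$ is of class $k$ on $\mathcal Q_m$ for every $v\in H$ is $\lceil m/2\rceil$.*

(ii) *The least $k$ such that $x^*:\mathcal Q_m\to H$ is of class $k$ is $\lfloor m/2\rfloor+1$.*

*Both lower bounds already hold on a compact family of programs in which only $f_0$ varies.*

We prove the upper bounds here and the lower bounds in Section 5. As usual, $\Sigma_1$ denotes the open sets, $\Pi_k$ the complements of $\Sigma_k$ sets, and $\Sigma_{k+1}$ the countable unions of $\Pi_k$ sets.

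We use the Lebesgue–Hausdorff–Banach theorem: a map $X\to W$ is of class $k$ if and only if the preimage of every open set belongs to $\Sigma_{k+1}$. See [10, §24], [11, §31] and, for Banach-valued maps of class $1$, [12].

**Lemma 4.2** *Let $g=(g_1,g_2,\dots)$ be a countable family of maps of class $k$ on $X$. Call a sequence $p_n\to p$ admissible if $g_l(p_n)\to g_l(p)$ for every $l$.*

(i) *If $u:X\to W$ satisfies $u(p_n)\to u(p)$ for all admissible sequences, then $u$ is of class $k$.*

(ii) *If $u:X\to\mathbb R$ satisfies $\liminf u(p_n)\ge u(p)$ for all admissible sequences, then $u$ is of class $k+1$.*

**Proof.** The map $g$ takes values in a product of separable Banach spaces. This product has a countable base $(V_l)$ of open boxes, and $g^{-1}(V_l)\in\Sigma_{k+1}$.

Admissible sequences are the convergent sequences of the metrizable topology induced on $X$ by $p\mapsto(p,g(p))$. Each open set of this topology has the form $\bigcup_l(U_l\cap g^{-1}(V_l))$ with $U_l$ open in $X$, so it belongs to $\Sigma_{k+1}$. This proves (i). In (ii), we get $\{u>t\}\in\Sigma_{k+1}$ for all $t$, and hence $\{u<t\}=\bigcup_n\{u\le t-1/n\}\in\Sigma_{k+2}$. □

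The next lemma explains the factor $1/2$: once the first $j$ optimal values converge, the following *two* are lower semicontinuous.

**Lemma 4.3** *Let $p_n\to p$ in $\mathcal Q_m$ and $x_n:=x^*(p_n)$. Then $(x_n)$ is bounded, $\alpha^n\to\alpha$, and $\liminf\nu_1^n\ge\nu_1$. If moreover the convergence is regular, $j\ge1$, and $\nu_l^n\to\nu_l$ for $l\le j$, then*

$$\liminf\nu_l^n\ge\nu_l\qquad\text{for } l\in\{j+1,j+2\},\ l\le m.$$

**Proof.** By (H1), $x^*$ is a limit of strictly feasible points, and each of these is feasible for $p_n$ when $n$ is large. Hence $\limsup\alpha^n\le\alpha$. Since $F^n(x_n)\le\alpha^n$, the sequence $(x_n)$ is bounded. By (1), its weak cluster points lie in $S(P)$, $\alpha^n\to\alpha$, and $\liminf\nu_1^n\ge\nu_1$.

Under the additional hypotheses, Lemma 2.3 shows that the weak cluster points lie in $S_j$. With (1), this gives $\liminf\nu_{j+1}^n\ge\nu_{j+1}$.

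Suppose now that, along a subsequence, $x_n\rightharpoonup\widehat x$ and $\lim\nu_{j+2}^n<\nu_{j+2}$. Since $\nu_{j+2}\le\nu_{j+1}$, we have $\nu_{j+2}^n<\nu_{j+1}^n$ for large $n$. After a further extraction, the $j+1$ largest constraint values at $x_n$ are carried by a fixed set $K\subset I$ with $|K|=j+1$. By (1),

$$f_i(\widehat x)<\nu_{j+2}\qquad\text{for all } i\in I\setminus K.\qquad(7)$$

Choose a set $J$ of $j$ indices carrying the $j$ largest constraint values at $x^*$. By Lemma 2.2(ii), $\widehat x-x^*\in L_J$. Thus $f_i(\widehat x)=f_i(x^*)\ge\nu_j$ for $i\in J$, and (7) forces $J\subset K$. Write $K=J\cup\{i_0\}$.

We claim that $x_n$ minimizes $f_{i_0}^n$ on $x_n+L_J^n$. Otherwise, an arbitrarily small step in $L_J^n$ would decrease $f_{i_0}^n$ without changing $f_i^n$ for $i\in J\cup\{0\}$. Because $\nu_{j+2}^n<\nu_{j+1}^n$, the set $K$ would still carry the $j+1$ largest values. The new point would be optimal for $p_n$ and lexicographically better than $x_n$, which is impossible.

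By (2), $\widehat x$ minimizes $f_{i_0}$ on $\widehat x+L_J$, and therefore

$$f_{i_0}(\widehat x)\le f_{i_0}(x^*)\le\nu_{j+1}.$$

Together with (7), this gives $\sigma_{j+1}(\widehat x)\le\nu_{j+1}$. Hence $\widehat x\in S_{j+1}$, and so $\sigma_{j+2}(\widehat x)\ge\nu_{j+2}$. This contradicts (7), because $|K|=j+1$. □

**Proof of Theorem 4.1, upper bounds.** Let $(e_l)$ be an orthonormal basis of $H$. The space $L_J$ is the kernel of the positive semidefinite operator

$$M_J:=\sum_{i\in J\cup\{0\}}\big(Q_i+\langle a_i,\cdot\rangle a_i\big).$$

By the spectral theorem, $\pi_Je_l=\lim_n(\mathrm{Id}+nM_J)^{-1}e_l$. So $p\mapsto\pi_Je_l$ is of class $1$.

Let $g^{(j)}$ be the family consisting of all these maps together with $\nu_1,\dots,\nu_j$. Sequences admissible for $g^{(j)}$ converge regularly. Since $\nu_1$ is lower semicontinuous, $g^{(1)}$ is of class $1$. By Lemmas 4.3 and 4.2(ii), if $g^{(2k-1)}$ is of class $k$, then $\nu_{2k}$ and $\nu_{2k+1}$, when defined, are of class $k+1$. By induction, $g^{(j)}$ is of class $\lfloor j/2\rfloor+1$.

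Along sequences admissible for $g^{(m)}$, Lemma 2.3(i) gives $x^*(p_n)\to x^*(p)$. By Lemma 4.2(i), $x^*$ is of class $\lfloor m/2\rfloor+1$. This also settles the upper bound in (i) for $m=1$.

Let $m\ge2$. By lexicographic minimality, $x^*(p_n)$ minimizes $f_i^n$ on $x^*(p_n)+L^n_{I\setminus\{i\}}$ for each $i\in I$. Lemma 2.3(ii) then gives $x^*(p_n)\rightharpoonup x^*(p)$ along sequences admissible for $g^{(m-1)}$. Hence each coordinate of $x^*$ is of class $\lfloor(m-1)/2\rfloor+1=\lceil m/2\rceil$. □

## 5 Programs that need all the limits.

The construction rests on the fact that two quadratic constraints can evaluate a lower semicontinuous function, with the result stored as a squared norm. On $\ell^2$, define

$$\varphi(v):=\sum_{l\ge1}(v_l-\eta_l)^2,\qquad\psi(v):=\sum_{l\ge1}\kappa_lv_l^2,\qquad\text{where }\ \eta_l=2^{(1-l)/2},\quad\kappa_l=1+1/l.$$

**Lemma 5.1** (i) *For $t\in[0,1]$, the function $\max\{t+\varphi,\psi\}$ has a unique minimizer $v(t)$. At this point the two terms have the same value, which lies in $[0,3]$. The first coordinate of $v(t)$ is continuous and strictly monotone in $t$.*

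(ii) *Let $G:[0,1]\to[1/2,1]$ be lower semicontinuous. There is a continuous nonnegative quadratic form $R$ on $\ell^2\times\ell^2$ such that, for every $t\in[0,1]$, the equation $R(v(t),w)=0$ has a unique solution $w(t)$, and $\|w(t)\|^2=G(t)$.*

**Proof.** (i) For $\lambda\ge0$, the unique minimizer of $\varphi+\lambda\psi$ has coordinates $\eta_l/(1+\lambda\kappa_l)$. At this point

$$\psi-\varphi=\sum_l\frac{\kappa_l\eta_l^2}{(1+\lambda\kappa_l)^2}-\sum_l\eta_l^2\Big(\frac{\lambda\kappa_l}{1+\lambda\kappa_l}\Big)^2 .$$

This expression is continuous and strictly decreasing in $\lambda$. It exceeds $2$ at $\lambda=0$ and tends to $-2$ at infinity. It therefore equals $t$ for a unique $\lambda(t)>0$, which is continuous and strictly decreasing in $t$. Put

$$v_l(t):=\frac{\eta_l}{1+\lambda(t)\kappa_l}.$$

We have $\max\{t+\varphi,\psi\}\ge(t+\varphi+\lambda(t)\psi)/(1+\lambda(t))$, with equality at $v(t)$. Since $v(t)$ is the unique minimizer of the right-hand side, it is also the unique minimizer of the left-hand side. The minimum is at most $t+\varphi(0)\le3$.

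(ii) We first show that the functions $v_l(\cdot)$ span a dense subspace of $C[0,1]$. Let $\mu$ be a signed measure on the interval $\Lambda=\lambda([0,1])$ that annihilates all the functions $1/(1+\lambda\kappa_l)$. The function

$$\kappa\mapsto\int_\Lambda\frac{d\mu(\lambda)}{1+\lambda\kappa}$$

is analytic for $\kappa>-1/\max\Lambda$, and it vanishes at the points $\kappa_l\to1$. So it vanishes identically. Expanding at $\kappa=0$, we find that all the moments of $\mu$ are zero. Hence $\mu=0$, and density follows from the Hahn–Banach theorem.

Since $G$ is lower semicontinuous and $G\ge1/2$, it is the pointwise limit of continuous functions $0=G_0<G_1<G_2<\cdots$. By density, we can choose inductively $u_l$ in the span of the coordinate functions of $v(\cdot)$ so that

$$G_{l-1}<u_1^2+\dots+u_l^2<G_l\qquad\text{on }[0,1].$$

It suffices to take for $u_l$ a good uniform approximation of $\big(\tfrac12(G_{l-1}+G_l)-\sum_{i<l}u_i^2\big)^{1/2}$. Then $\sum_lu_l^2=G$.

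Write $u_l(t)=\langle z_l,v(t)\rangle$ with $z_l\in\ell^2$, and set

$$R(v,w):=\sum_{l\ge1}\frac{2^{-l}}{1+\|z_l\|^2}\big(w_l-\langle z_l,v\rangle\big)^2\le\|v\|^2+\|w\|^2 .$$

The equation $R(v(t),w)=0$ means that $w_l=u_l(t)$ for all $l$. □

**Proof of Theorem 4.1, lower bounds.** For $m=1$, take $f_0=\varepsilon\|x\|^2$ with $\varepsilon\in[0,1]$, and $f_1=\|x-e\|^2-2$ with $\|e\|=1$. Then $x^*=0$ for $\varepsilon>0$ and $x^*=e$ for $\varepsilon=0$, so $\langle e,x^*\rangle$ is discontinuous. From now on, $m=2q$ or $m=2q+1$ with $q\ge1$.

*Step 1: a function which is not of class $q$.* We use the standard way of generating the finite Borel classes by iterating a quantifier. Let $\Omega=\{0,1\}^{\mathbb N}$, with indices starting at $1$. The map

$$\theta(\xi):=\tfrac12+\sum_{n\ge1}3^{-n}\xi_n$$

is a homeomorphism of $\Omega$ onto a compact set $C\subset[1/2,1]$. Fix a bijection $(n,l)\mapsto[n,l]$ from $\mathbb N^2$ onto $\mathbb N$. Define $\Gamma:\Omega\to\Omega$ by

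$$(\Gamma\xi)_n=1\iff\xi_{[n,l]}=0\ \text{ for some } l.$$

Put $G:=\theta\circ\Gamma\circ\theta^{-1}$ on $C$ and $G:=1$ on $[0,1]\setminus C$. The sets $\{\xi\mid(\Gamma\xi)_n=1\}$ are open and $C$ is closed, so $G$ is lower semicontinuous. Let $R$ be the form given by Lemma 5.1(ii) for this $G$.

Call $\chi:\Omega\to\Omega$ a *$\Sigma_k$ map* if each of its components is the indicator of a $\Sigma_k$ set. A $\Sigma_{k+1}$ set is a countable union of complements of $\Sigma_k$ sets. Hence every $\Sigma_{k+1}$ map can be written as $\Gamma\circ\chi$ with $\chi$ a $\Sigma_k$ map.

Choose $Z\subset\Omega$ in $\Sigma_{q+1}\setminus\Pi_{q+1}$ (see [10, Theorem 22.4]). By the preceding observation, there is a $\Sigma_2$ map $\chi$ such that the first component of $\Gamma^{q-1}\circ\chi$ is the indicator of $Z$. Set

$$t_1(\omega):=\theta(\chi(\omega)),\qquad t_{s+1}(\omega):=G(t_s(\omega)).$$

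Then $t_q\ge5/6$ on $Z$, and $t_q\le2/3$ outside $Z$. Since $Z\notin\Pi_{q+1}$, no continuous strictly monotone function of $t_q$ is of class $q$.

*Step 2: the programs.* In $\Omega$, every open set is a countable disjoint union of clopen sets. It follows that every $\Sigma_2$ set is a countable disjoint union of closed sets. Applying this to the components of $\chi$, we can write

$$t_1=\sum_{l\ge1}\rho_l^2\,\mathbf 1_{K_l},$$

where the $K_l\subset\Omega$ are closed and $0<\rho_l\le1$. Choose continuous functions $\delta_l:\Omega\to[0,1]$ whose zero sets are the $K_l$.

Identify $H$ with a finite product of copies of $\ell^2$. We write $x=(w_1,v_1,w_2,\dots,v_{q-1},w_q)$ if $m=2q$, and we add a last block $v_q$ if $m=2q+1$. For $\omega\in\Omega$, define

$$f_0:=\sum_l2^{-l}\delta_l(\omega)\,w_{1,l}^2,\qquad f_1:=\sum_l2^{-l}(w_{1,l}-\rho_l)^2-2,$$

and, for $s=1,\dots,q-1$,

$$\begin{aligned}f_{2s}&:=\|w_s\|^2+\varphi(v_s)+R(v_s,w_{s+1})-2-4s,\\ f_{2s+1}&:=\psi(v_s)+R(v_s,w_{s+1})-2-4s.\end{aligned}$$

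If $m=2q$, the last constraint is $f_{2q}:=\|w_q\|^2-2-4q$. If $m=2q+1$, the last two constraints are given by the formulas above with $s=q$ and the term $R$ omitted.

All these functions are continuous, convex and quadratic. Condition (H2) holds because of the terms $\|w_s\|^2$ and $\varphi(v_s)$. Only $f_0$ depends on $\omega$, and its Hessian depends continuously on $\omega$ in operator norm.

*Step 3: the absolute minimizer.* Let $\overline x$ have the blocks

$$\overline w_1:=(\rho_l\mathbf 1_{K_l}(\omega))_{l\ge1},\qquad\overline v_s:=v(t_s),\qquad\overline w_{s+1}:=w(t_s).$$

Then $\|\overline w_s\|^2=t_s$ for every $s$. At $\overline x$ we have $f_0=0$ and $f_1\in[-2,-1]$. By Lemma 5.1, the constraints $f_{2s}$ and $f_{2s+1}$ have a common value in $[-2-4s,\,1-4s]$; when $m=2q$, the value of $f_{2q}$ lies in this interval for $s=q$. These intervals are disjoint and decreasing. In particular, $\overline x$ is strictly feasible, so the program belongs to $\mathcal Q_m$, $\alpha=0$, and $\overline x\in S(P)$.

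We claim that $x^*=\overline x$. The equality $f_0(x^*)=0$ means that $w^*_{1,l}=0$ whenever $\omega\notin K_l$. Under this restriction, $\overline w_1$ is the unique minimizer of $f_1$. Since

$$f_1(x^*)\le\sigma_1(x^*)\le\sigma_1(\overline x)=f_1(\overline x),$$

we obtain $w_1^*=\overline w_1$.

Suppose that $x^*$ and $\overline x$ agree in the blocks $w_1,v_1,\dots,w_s$, and that the block $v_s$ is present. Then $f_1,\dots,f_{2s-1}$ take the same values at the two points. Deleting these common values from the lexicographic comparison, we obtain

$$\max\{f_{2s}(x^*),f_{2s+1}(x^*)\}\le\max_{i\ge2s}f_i(\overline x)=f_{2s}(\overline x).$$

Equivalently,

$$\max\{t_s+\varphi(v_s^*),\psi(v_s^*)\}+R(v_s^*,w_{s+1}^*)\le\min_{v}\max\{t_s+\varphi(v),\psi(v)\},$$

where the term $R$ is absent if $s=q$. By Lemma 5.1, $v_s^*=\overline v_s$ and, if $s<q$, $w_{s+1}^*=\overline w_{s+1}$. The claim follows by induction.

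*Step 4: conclusion.* If $m=2q+1$, the first coordinate of the block $v_q^*$ is a continuous strictly monotone function of $t_q$. By Step 1, it is not of class $q$ on $\Omega$. Since $q+1=\lceil m/2\rceil=\lfloor m/2\rfloor+1$, both lower bounds follow.

If $m=2q$, then $\|w_q^*\|^2=t_q$, so $x^*$ is not of class $q$. This is the lower bound in (ii). If all the coordinates of $x^*$ were of class $q-1$, then $x^*=\lim_n\sum_{l\le n}\langle e_l,x^*\rangle e_l$ would be of class $q$. Hence some coordinate is not of class $q-1$, which is the lower bound in (i). □

REMARK. When more than one limit is needed, the upper bounds in Theorem 4.1 only assert that suitable continuous maps exist. It would be interesting to attain them by an explicit penalty scheme with several parameters.
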